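# A Short Route to the ODE Limit and to Stability in the *El Farol* Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive algorithms with a small fixed stepsize are usually studied through an ordinary differential equation (ODE). Bell, Sethares and Bucklew base their analysis of the *El Farol* problem on a weak convergence theorem of this kind. This paper proves that theorem in three short steps. The limit is identified by inspecting individual sample paths, which requires no Lipschitz condition, localization, or change of probability space. Two provisos are made explicit and shown to be needed: the initial values must be tight with a negligible first step, and the ODE holds where the smoothed update is continuous. The stability result for which the theorem was used is then proved directly with one supermartingale. Started near a pure equilibrium, the partial information algorithm stays near it forever, except with probability exponentially small in the reciprocal of the stepsize. It then stops at a state that differs from the equilibrium in at most one coordinate. This exceptional coordinate cannot be removed.

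## 1 Introduction

The standard analysis of an adaptive algorithm has two stages. A limit theorem replaces the random iteration by an ODE, and a stability argument describes where the ODE goes. The first stage is usually carried out in a space of discontinuous paths, with tools designed for much more general processes. It also controls only bounded intervals of rescaled time, so further work is needed to learn where the algorithm ends up.

This paper shortens both stages for the model of Bell, Sethares and Bucklew [2]. Their setting is Arthur's *El Farol* problem [1], in which $M$ agents repeatedly decide whether to visit a bar with room for $\mathcal N$. Each agent keeps a probability of attending and adjusts it in response to the crowd. The finding of [2] is that agents who learn only from their own visits sort themselves into regulars and absentees, while agents who see every attendance figure do not.

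### 1.1 Overview

The main theorem of [2] is its Theorem 5.1, the ODE limit, which is obtained there by citing [5]. We prove it as Theorem 3.2. The idea is to work with the integral of the drift, which is already a continuous path. One inequality shows that these integrals are tight and controls the discretization error. Any path in the support of a limit law can then be approximated by an actual run of the algorithm, and the ODE can be read off from that run.

The principal application in [2] is the local convergence of the partial information algorithm. Theorem 3.3 proves the correct form of this result for a fixed stepsize and an infinite horizon, without using an ODE. The proofs of the two theorems can be read independently.

### 1.2 What exactly has to be proved?

The printed statement of Theorem 5.1 leaves two points implicit. First, its assumptions do not control the initial value or the noise in the first step. We supply a condition that is necessary for the conclusion, and automatic when the initial data do not depend on the stepsize. Second, the ODE can fail at a discontinuity of the smoothed update. We assume no regularity of that function beyond measurability, and prove the ODE at all of its continuity points. The update itself may be discontinuous and unbounded, and the ODE may have many solutions.

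The application needs a correction. Section 5.4.1 of [2] asserts convergence to a pure equilibrium from all nearby initial states. This is false, because other absorbing states lie arbitrarily close to each equilibrium. The conclusion that holds allows one regular to stop slightly short of probability one.

### 1.3 Other Approaches to the ODE Limit

The theorem of Bucklew, Kurtz and Sethares [5] rests on the weak convergence theory of Ethier and Kurtz [8]. The closest textbook argument is that of Kushner and Yin [11, Chapter 8]. It proves tightness in the Skorohod space and, for a continuous mean update, identifies the limit through an almost sure representation or a martingale characterization. Darling and Norris [6] present the short classical argument by Doob's and Gronwall's inequalities. It gives error bounds but needs a Lipschitz drift, so it does not reach Theorem 5.1.

Gast and Gaujal [9], Roth and Sandholm [12], and Bianchi, Hachem and Salim [3] allow discontinuous drifts. They obtain differential inclusions, which also describe the motion at discontinuities, and work with set-valued maps. The proof in [3], for example, uses a closure theorem for weakly convergent sequences in $L^1$.

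We borrow from this literature the split into drift and martingale and the truncation of a uniformly integrable drift. Our final estimate is the one used for Euler polygons in Peano's existence theorem. The saving comes from applying it directly to points of the support of the limit law.

For the bar problem, the observation that the algorithm is a finite Markov chain is already in [2]. Turning a negative drift into an exponential supermartingale is standard; see Hajek [10]. Duffy and Hopkins [7] and Whitehead [13] establish sorting for other learning rules in market entry games and in *El Farol*.

## 2 The Learning Rules

Fix integers $1\le \mathcal N<M$ and a stepsize $\mu>0$. The state at time $k$ is $p(k)\in[0,1]^M$. Given the past, the attendance indicators $x_i(k)$ are independent Bernoulli variables with means $p_i(k)$, and $N(k)=\sum_i x_i(k)$. Write $\Pi(z)=\min(1,\max(0,z))$.

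Under *partial information*, only those who attend update:
$$p_i(k+1)=\Pi\big(p_i(k)+\mu f(\mathcal N-N(k))\,x_i(k)\big).\tag{1}$$
Here $f(n)=n$ or $f(n)=\operatorname{sgn}n$, with $\operatorname{sgn}0=0$. These are algorithms (5) and (7) of [2]. Under *full information*, everyone updates:
$$p_i(k+1)=\Pi\big(p_i(k)+\mu(\mathcal N-N(k))\big).\tag{2}$$
A *pure equilibrium* is a vector $p^*$ with $\mathcal N$ ones and $M-\mathcal N$ zeroes. For rules (1) and (2) we take $p(0)$ to be nonrandom.

## 3 Analysis of the Learning Rules

Section 3.1 describes the states at which rule (1) can stop. Section 3.2 states and proves the weak convergence theorem for a general iteration. Section 3.3 returns to the two information structures.

### 3.1 Steady States

Call agent $i$ *active* if $p_i>0$. Under (1), an inactive agent remains inactive.

**Proposition 3.1.** *For every $\mu>0$ and every initial state, rule (1) almost surely reaches an absorbing state in finitely many steps. An absorbing state has at most $\mathcal N$ active agents and at most one coordinate in $(0,1)$.*

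*Proof.* Coordinate $i$ stays in the finite set $(\{0,1,p_i(0)\}+\mu\mathbb Z)\cap[0,1]$. So it suffices for absorption that some absorbing state be reachable from every state.

If more than $\mathcal N$ agents are active, then with positive probability all of them attend, and each loses at least $\mu$ or becomes inactive. Such a state is not absorbing, and repeating this move leaves at most $\mathcal N$ agents active. From then on no coordinate can decrease. Only finitely many further changes are possible, so an absorbing state is reachable.

Finally, suppose at most $\mathcal N$ agents are active and $p_i,p_j\in(0,1)$ with $i\ne j$. With positive probability $i$ attends and $j$ does not. Then $N<\mathcal N$ and $p_i$ increases, so the state is not absorbing. ∎

In particular, the bar is crowded only finitely often. The final state need not be a pure equilibrium, however. For any $q\in(0,1)$, the state
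$$(\underbrace{1,\dots,1}_{\mathcal N-1},\,q,\,0,\dots,0)\tag{3}$$
is absorbing. If the agent with probability $q$ attends, then $N=\mathcal N$ and nobody moves. Otherwise everyone present already has probability one and keeps it. Taking $q$ near one gives the counterexample mentioned in Section 1.2. The calculation in [2, Section 5.1.1] misses these states because it tests only vectors with sum $\mathcal N$.

### 3.2 Weak Convergence

Let $\mu$ run through any sequence of positive numbers tending to zero. For each $\mu$, consider an iteration in $\mathbb R^d$,
$$p(k+1)=p(k)+\mu\,G(p(k),U(k+1)),\tag{4}$$
with $(p(k),U(k))$ adapted to a filtration $\{\mathcal F_k\}$. The measurable functions $G$ and $\hat G$ do not depend on $\mu$ and satisfy
$$\hat G(p(k))=E\{G(p(k),U(k+1))\mid\mathcal F_k\}.$$
Define the noise and the rescaled process by
$$\xi(k)=G(p(k),U(k+1))-\hat G(p(k)),\qquad p_\mu(t)=p([t/\mu]),$$
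where $[z]$ is the integer part of $z$.

Put $\|y\|_T=\sup_{t\le T}|y(t)|$. The space $C[0,\infty)$ carries the topology of uniform convergence on bounded intervals. The process $p_\mu$ lies in the Skorohod space $D[0,\infty)$, whose usual metric is at most $\|y-z\|_T+e^{-T}$ for every $T$ [8, Section 3.5]. No compactness criterion for that space is needed.

Besides the Arzelà–Ascoli theorem, we use the following textbook facts. The last two hold in any separable metric space [4, Theorems 5.1, 2.1 and 3.1].

- (Doob) Square integrable martingale differences $\zeta_k$ satisfy $P(\max_{m\le n}|\sum_{k=1}^m\zeta_k|\ge\epsilon)\le\epsilon^{-2}\sum_{k=1}^nE|\zeta_k|^2$.
- (Prohorov) A tight sequence of laws has a weakly convergent subsequence.
- If $X_n\Rightarrow X$, then $\liminf P(X_n\in O)\ge P(X\in O)$ for every open set $O$. If also $\operatorname{dist}(X_n,Y_n)\to0$ in probability, then $Y_n\Rightarrow X$.

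The assumptions are as follows.

0. The initial values $p(0)$ are tight, and $p(1)-p(0)\to0$ in probability.
1. The variables $\hat G(p(k))$, over all $k$ and $\mu$, are uniformly integrable.
2. For every $T$, $\ \mu^2\sum_{k=1}^{[T/\mu]}E|\xi(k)|^2\to0$.

Assumptions 1 and 2 are those of [2]. Assumption 0 holds whenever the law of $(p(0),U(1))$ does not depend on $\mu$. It costs no generality, since relative compactness with continuous limits implies it.

**Theorem 3.2.** *Under assumptions 0–2, $\{p_\mu\}$ is relatively compact in $D[0,\infty)$, and every limit point $y$ has continuous paths. Almost surely,*
$$\dot y(s)=\hat G(y(s))\tag{5}$$
*at every $s\ge0$ such that $\hat G$ is continuous at $y(s)$, with a right derivative at $s=0$. In particular, if $\hat G$ is continuous, then $y(t)=y(0)+\int_0^t\hat G(y(s))\,ds$ for all $t$.*

*Proof.* Define the continuous process
$$A_\mu(t)=p(0)+\int_0^t\hat G(p_\mu(u))\,du .$$

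*Step 1: $\{A_\mu\}$ is tight.* By assumption 1, choose constants $K_j\ge0$, for $j=1,2,\dots$, such that $E(|\hat G(p(k))|-K_j)^+\le 2^{-j}j^{-2}$ for all $k$ and $\mu$. Then
$$R_\mu=\sum_{j\ge1}j\int_0^j\big(|\hat G(p_\mu(u))|-K_j\big)^+du$$
has mean at most one, and
$$|A_\mu(t)-A_\mu(s)|\le K_j|t-s|+R_\mu/j\qquad\text{for all }j\text{ and all }s,t\le j.\tag{6}$$
Consider the paths that start in the closed ball of radius $L$ and satisfy (6) with $L$ in place of $R_\mu$. They are uniformly bounded and equicontinuous on each bounded interval, so by Arzelà–Ascoli they form a compact subset of $C[0,\infty)$. The process $A_\mu$ misses this set with probability at most $P(|p(0)|>L)+1/L$, which is uniformly small for large $L$.

*Step 2: $\|p_\mu-A_\mu\|_T\to0$ in probability for every $T$.* Summing (4) gives
$$p_\mu(t)-A_\mu(t)=\mu\sum_{0\le k<[t/\mu]}\xi(k)\;+\;\big(A_\mu(\mu[t/\mu])-A_\mu(t)\big).$$
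The term $\mu\xi(0)=p(1)-p(0)-\mu\hat G(p(0))$ tends to zero in probability by assumptions 0 and 1. The rest of the sum does so uniformly on $[0,T]$, by Doob's inequality and assumption 2. By (6), the supremum of the last term over $[0,T]$ has mean at most $K_j\mu+1/j$ for each $j\ge T$. Let $\mu\to0$ and then $j\to\infty$.

Steps 1 and 2 show that every subsequence has a further subsequence along which $A_\mu$ and $p_\mu$ converge weakly to the same law $Q$ on $C[0,\infty)$. This proves the first assertion.

*Step 3: every path in the support of $Q$ satisfies (5).* This suffices, because $C[0,\infty)$ is separable and so the support has probability one.

Let $y$ lie in the support, let $\hat G$ be continuous at $y(s)$, and let $\epsilon>0$. Choose $\delta\in(0,1)$ so that
$$|\hat G(z)-\hat G(y(s))|\le\epsilon\quad\text{whenever } |z-y(u)|\le\delta\text{ for some }u\ge0\text{ with }|u-s|\le\delta .$$
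Let $0<\eta<\delta/2$. Every open neighborhood of $y$ has positive $Q$-measure, so $\liminf P(\|A_\mu-y\|_{s+1}<\eta)>0$ along the subsequence. By Step 2, there are therefore a stepsize $\mu$ and a single outcome for which
$$\|A_\mu-y\|_{s+1}<\eta\qquad\text{and}\qquad\|p_\mu-y\|_{s+1}<2\eta .$$
For this outcome and any $t\ge0$ with $|t-s|\le\delta$,
$$\big|y(t)-y(s)-(t-s)\hat G(y(s))\big|\le2\eta+\Big|\int_s^t\big(\hat G(p_\mu(u))-\hat G(y(s))\big)du\Big|\le2\eta+\epsilon|t-s| .$$
The left side does not depend on $\eta$, so it is at most $\epsilon|t-s|$. Since $\epsilon$ was arbitrary, (5) follows. ∎

Suppose that $\hat G$ is continuous, $p(0)$ is a fixed vector, and the ODE has only one solution $y$ starting there. Then all limit points equal $y$, and $\|p_\mu-y\|_T\to0$ in probability for every $T$.

The restriction to continuity points cannot be dropped. Take $d=1$ and $p(0)=0$, and let $G=\hat G$ equal $1$ for $p\le0$ and $-1$ for $p>0$. Assumptions 0–2 hold, and the iterates alternate between $0$ and $\mu$. The limit is $y\equiv0$, although $\hat G(0)=1$.

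### 3.3 Convergence of the Learning Rules

Because of the clipping, rules (1) and (2) are not literally of the form (4). To apply Theorem 3.2, generate the $x_i(k)$ from independent uniform inputs. Let $G$ be the unclipped update inside the open cube $(0,1)^M$ and zero outside. Then $G$ is bounded, assumptions 0–2 hold, and $\hat G$ is a polynomial inside the cube.

Suppose the solution $y$ of (5) starting from $p(0)$ stays in the open cube on $[0,T]$. By uniqueness for polynomial ODEs, every limit path agrees with $y$ on $[0,T]$. So with probability tending to one the iterates stay in the open cube, where they coincide with those of the clipped rule. Hence $\|p_\mu-y\|_T\to0$ in probability for the clipped rule as well.

Pure equilibria lie on the boundary of the cube, where a direct argument is easier and gives more.

#### 3.3.1 Partial Information

Fix a pure equilibrium $p^*$. Call agent $i$ a *regular* if $p_i^*=1$ and a *casual* otherwise. Regulars lose probability only when a casual attends. Near $p^*$, such a visit usually costs the casual as well. A suitably weighted distance from $p^*$ should therefore tend to fall.

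Write $|p-p^*|_1=\sum_i|p_i-p_i^*|$.

**Theorem 3.3.** *Let $\mu>0$, $0<r\le\frac12$, and $|p(0)-p^*|_1\le r/(8\mathcal N)$. Under rule (1), with either choice of $f$, the following both hold with probability at least*
$$1-2\exp\Big(-\frac{r}{16\,\mathcal NM\mu}\Big).$$

*(a) $|p(k)-p^*|_1<r$ for all $k\ge0$.*

*(b) After finitely many steps $p(k)$ is constant. It then equals $p^*$, except that one regular may have a probability in $(1-r,1)$.*

*Proof.* Put
$$W=\sum_{\text{regulars}}(1-p_i),\qquad Z=\sum_{\text{casuals}}\mu\lceil p_i/\mu\rceil,\qquad V=W+4\mathcal NZ .$$
Then $|p-p^*|_1\le V$ and $V(0)\le r/2+4\mathcal NM\mu$.

In a given round, let $a$ be the number of casuals who attend and $b$ the number of regulars who stay home. Given the past, $a$ and $b$ are independent, and $\mathcal N-N=b-a$.

Since $f(b-a)\ge-a$, each regular loses at most $\mu a$. Thus $\Delta W\le\mu\mathcal Na$. If casual $i$ attends, then $a\ge1$, so $f(b-a)\le b-1$. Also $\lceil p_i/\mu\rceil\ge1$, so even after clipping the new value of this integer is at most $\lceil p_i/\mu\rceil+b-1$. Thus $\Delta Z\le\mu a(b-1)$. Together,
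$$\Delta V\le\mu\mathcal Na\,(4b-3).\tag{7}$$

Set $\lambda=1/(8\mathcal NM\mu)$ and $\theta=a/(2M)\in[0,\frac12]$. Then (7) reads $\lambda\Delta V\le\theta(b-\frac34)$. The count $b$ is a sum of independent Bernoulli variables with total mean $W$, and $e^\theta-1\le\frac32\theta$ on $[0,\frac12]$. So whenever $W\le\frac12$,
$$E\{e^{\lambda\Delta V}\mid\text{past},a\}\le\exp\big(W(e^\theta-1)-\tfrac34\theta\big)\le1 .$$
Hence $e^{\lambda V}$, stopped at the first time $\tau$ at which $V\ge r$, is a nonnegative supermartingale. It follows that
$$P(\tau<\infty)\le e^{\lambda(V(0)-r)}\le\exp\Big(\frac12-\frac{r}{16\,\mathcal NM\mu}\Big).$$

On the event $\tau=\infty$, (a) holds and all $\mathcal N$ regulars remain active. By Proposition 3.1, the process is almost surely absorbed at a state in which no other agent is active and at most one coordinate is fractional. This is (b). ∎

Once such a state is reached, attendance is always $\mathcal N$ or $\mathcal N-1$, and it equals $\mathcal N$ with probability greater than $1-r$.

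The same function settles the stability of the clipped ODE considered in [2]. For $f(n)=n$, its solutions are the absolutely continuous paths in the cube that satisfy, almost everywhere,
$$\dot y_i=y_i\Big(\mathcal N-1-\sum_{j\ne i}y_j\Big)=y_i\big(W-Z-(1-y_i)\big),\tag{8}$$
with a positive right side replaced by zero when $y_i=1$. Here $W$ is as before, and $Z$ is now the unrounded sum over casuals.

While $W\le\frac12$, equation (8) gives $\dot Z\le-Z/2$, and $\dot y_i\ge-Z$ for each regular. Thus $\dot V\le-\mathcal NZ\le0$. If $V(0)<\frac12$, then $V$ never increases and $Z(t)\le Z(0)e^{-t/2}$. For a regular, $y_i(t)+\int_0^tZ$ is nondecreasing and bounded, so $y_i(t)$ converges to a limit greater than $\frac12$. If two of these limits were below one, (8) would give both coordinates a positive limiting derivative, which is impossible. So the ODE also converges to $p^*$, apart from at most one regular, whose limit is at least $1-V(0)$.

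#### 3.3.2 Full Information

For rule (2), the ODE inside the cube is $\dot y_i=\mathcal N-\sum_jy_j$. For as long as it stays inside, its solution is
$$y_i(t)=p_i(0)+\frac{1-e^{-Mt}}{M}\Big(\mathcal N-\sum_jp_j(0)\Big).$$
Mean attendance thus moves toward $\mathcal N$ by a common shift of the coordinates. This corrects the rescaling formula in [2, Section 5.4.2].

The failure to coordinate can be seen without passing to a limit.

**Proposition 3.4.** *Suppose $\rho=\max_ip_i(0)-\min_ip_i(0)<1$. There is a constant $\kappa>0$, depending only on $\rho$, $\mathcal N$ and $M$, such that under rule (2)*
$$E\{(N(k)-\mathcal N)^2\mid p(k)\}\ge\kappa\qquad\text{for all }k\text{ and all }\mu>0 .$$

*Proof.* Each step applies the same 1-Lipschitz map to every coordinate, so $\max_ip_i-\min_ip_i\le\rho$ at all times. The conditional expectation equals
$$\Big(\sum_ip_i-\mathcal N\Big)^2+\sum_ip_i(1-p_i).$$
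This continuous function vanishes only at pure equilibria, where $\max_ip_i-\min_ip_i=1$. It therefore has a positive minimum on the compact subset of the cube where that difference is at most $\rho$. ∎

## 4 Discussion and Conclusions

The weak convergence theorem of [2] needs only the estimate (6), Doob's inequality, and the basic facts about tight sequences. Once the limit law is known to exist, each path in its support can be treated deterministically. This removes the tightness criteria for discontinuous processes, the almost sure representation, and the passage to the limit in a nonlinear integral. It also explains why continuity of the smoothed update matters only at the point being examined.

For *El Farol*, the effect of information has a short explanation. With full information all agents receive the same correction, so the gaps between them never widen. With partial information the casuals pay for the congestion they cause, and (7) turns this into stability for all time near a pure equilibrium. That result is local. From an arbitrary initial state we have shown that crowding eventually stops, but not that the bar ends up nearly full.

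## References

[1] W. B. Arthur, "Inductive reasoning and bounded rationality," *American Economic Review*, Vol. 84, pp. 406–411, 1994.

[2] A. M. Bell, W. A. Sethares and J. A. Bucklew, "Coordination failure as a source of congestion in information networks," manuscript dated October 2, 2002.

[3] P. Bianchi, W. Hachem and A. Salim, "Constant step stochastic approximations involving differential inclusions: stability, long-run convergence and applications," arXiv:1612.03831.

[4] P. Billingsley, *Convergence of Probability Measures*, 2nd ed., Wiley, New York, 1999.

[5] J. A. Bucklew, T. G. Kurtz and W. A. Sethares, "Weak convergence and local stability properties of fixed step size recursive algorithms," *IEEE Transactions on Information Theory*, Vol. 39, No. 3, pp. 966–978, 1993.

[6] R. W. R. Darling and J. R. Norris, "Differential equation approximations for Markov chains," *Probability Surveys*, Vol. 5, pp. 37–79, 2008.

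[7] J. Duffy and E. Hopkins, "Learning, information, and sorting in market entry games: theory and evidence," *Games and Economic Behavior*, Vol. 51, pp. 31–62, 2005.

[8] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley, New York, 1986.

[9] N. Gast and B. Gaujal, "Markov chains with discontinuous drifts have differential inclusion limits," *Performance Evaluation*, Vol. 69, 2012.

[10] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Advances in Applied Probability*, Vol. 14, pp. 502–525, 1982.

[11] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed., Springer, New York, 2003.

[12] G. Roth and W. H. Sandholm, "Stochastic approximations with constant step size and differential inclusions," *SIAM Journal on Control and Optimization*, Vol. 51, 2013.

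[13] D. Whitehead, "The El Farol bar problem revisited: reinforcement learning in a potential game," Edinburgh School of Economics Discussion Paper 186, 2008.
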